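\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\POS}{\mathrm{POS}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cconv}{\overline{\mathrm{conv}}}

\title{\textbf{The Optimal Sample Complexity of\\ PAC Learning with Improvements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
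\maketitle

\begin{abstract}
A classifier that is wrong at a single rare point usually loses almost nothing. This changes when the data points are agents who will improve their features in order to be accepted, because one false positive can attract many of them. Attias et al.\ showed that intersection-closed classes can nevertheless be learned at the classical rate, whatever the agents are able to reach.

In this paper we determine the optimal sample complexity for every concept class. If each agent can reach at most $k$ points, the worst-case number of examples is $\Theta((\AD+\log\frac1\delta)/\eps)$, with absolute constants. Here $\AD$ is a combinatorial dimension built from the $\lceil k/\eps\rceil$-fold intersections of the class. The same bound holds for infinite improvement sets on which the class has no star with more than $k$ points. It follows that a class is learnable under all improvement functions exactly when its \emph{anchored star number} $\alpha$ is finite, and that the optimal sample size is then $\Theta((\alpha+\log\frac1\delta)/\eps)$. This condition is strictly weaker than the condition of Sharma and Sun for proper learning, even if the class may first be enlarged. It also follows that every nontrivial VC class has one of three rates: $1/\eps$, $k/\eps$, or $k/\eps^2$, the last up to a logarithmic factor that is necessary for halfspaces in dimension at least five.
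\end{abstract}

\section{Introduction}

Suppose that a licensing board publishes the combinations of qualifications it will accept. Candidates who fall short will take further training, and the training really changes their ability. If the board wrongly rejects some combination, then only the people who already have it are affected. If it wrongly accepts one, then everybody who can reach that combination may train toward it, even if nobody in the board's data has it.

Attias, Blum, Naggita, Saless, Sharma and Walter~\cite{ABN} formalized this situation as \emph{PAC learning with improvements}. Each agent $x$ has a set $\Delta(x)$ of points that it can reach, and errors are counted after the agents have moved. Finite VC dimension does not guarantee learnability in this model. Their general positive result \cite[Theorem 4.7]{ABN} states that an intersection-closed class $\cH$ can be learned under every $\Delta$ from $O((\VC(\cH)+\log\frac1\delta)/\eps)$ examples. This leaves out many classes, including halfspaces and unions of two intervals. Which classes can be learned under every $\Delta$, and from how many examples? For the remaining classes, how does the cost grow with the freedom of the agents?

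We answer both questions with one theorem, whose upper and lower bounds match up to absolute constants for every class. Two things determine the cost. The first is the complexity of \emph{intersections} of concepts: to protect agents who have $k$ options each, a learner has to intersect about $k/\eps$ consistent concepts. The second is the supply of \emph{negative} agents, whom we call anchors. A learner can keep a positive agent in place by accepting it, but it cannot do so with a negative agent. It takes $N/k$ anchors to threaten $N$ points, and each observed anchor also rules out some concepts.

Our results are organized as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove the main result, Theorem~\ref{thm:main}. For every class $\cH$ with at least three concepts, the worst-case sample complexity over improvement functions of \emph{width} at most $k$ is
\[
\Theta\!\left(\frac{\AD_{k,\lceil k/\eps\rceil}(\cH)+\log(1/\delta)}{\eps}\right),
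\qquad
\AD_{k,t}(\cH)=\sup_{A}\ \min\bigl\{k|A|,\ \VC(\cH_A^{\cap t})\bigr\}.
\]
Here $A$ ranges over finite sets, and $\cH_A^{\cap t}$ consists of the $t$-fold intersections of concepts that are negative on $A$. The width is at most $\sup_x|\Delta(x)|$, and it can be small for infinite improvement sets.

\item In Section~\ref{sec:all}, we deduce that $\cH$ is learnable under every improvement function if and only if its anchored star number $\alpha(\cH)$ is finite. A simple rule that ignores $\Delta$ attains the optimal sample size. Intersection-closed classes have $\alpha(\cH)\le\VC(\cH)$, so the bound of \cite{ABN} is a special case. We also give a class with $\alpha=4$ that is not contained in any class satisfying the known criterion for proper learnability.

\item In Section~\ref{sec:rates}, we classify the possible rates. In particular, no class has a worst-case rate strictly between $1/\eps$ and $1/\eps^2$. For halfspaces in $\R^d$ with $d\ge5$, the rate at constant confidence is $\Theta(dk\log(k/\eps)/\eps^2)$.
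\end{itemize}

\paragraph{Related Work.}
The closest work after \cite{ABN} is that of Sharma and Sun~\cite{SS}. They prove that a class is \emph{properly} learnable under all improvement functions if and only if it has finite VC dimension and is nearly minimally consistent (defined in Section~\ref{sec:sep}). The observation that samples without a negative example must be treated separately is theirs, and our anchors develop it. They also give an improper learner for Euclidean balls under a covering assumption on the distribution. The online version of the model is studied in \cite{SS,AB}. Our results concern distribution-free batch learning with no restriction on the output.

Learning without false positives goes back to Natarajan~\cite{Nat} and Kivinen~\cite{Kiv}. Hanneke~\cite{Han} identified the star number centered at the all-positive labeling with the VC dimension of the intersection closure, and used it to determine the sample complexity of learning from positive examples. Our stars are of this kind. Rates of order $1/\eps^2$ also occur in selective classification under covariate shift, where Goldwasser et al.~\cite{GKKM} combine about $1/\eps$ consistent concepts. Their setting is the closest analogue of our case $k=1$. Jiang~\cite{Jia} gives a different interpolation between the VC dimension and the star number, for learning with a reject option.

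Our upper bound adapts three existing arguments. The minimax step in Lemma~\ref{lem:lottery} follows the construction of stable lotteries over committees by Cheng, Jiang, Munagala and Wang~\cite{CJMW}, with stars in place of rankings. The leave-one-out step in Lemma~\ref{lem:vote} follows the analyses of bagging for adversarially robust learning by Montasser~\cite{Mon} and by Hanneke and Shaeiri~\cite{HS}. We extend it to fractional voters that fit the sample only approximately. The conversion to a high-probability bound is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{ACSZ}. We prove all three in the form we need.

\section{Formal Setting: Improvements, Stars and Anchors}\label{sec:setting}

We use the model of \cite{ABN}, and identify each classifier $h:\X\to\{0,1\}$ with its positive set. Let $\cH$ be a concept class and $\Delta:\X\to2^\X$ an improvement function. The \emph{reaction set} $\Delta_h(x)$ is $\Delta(x)\cap h$ if $h(x)=0$ and this intersection is nonempty. Otherwise it is $\{x\}$. For a target $f$ and a distribution $\cD$,
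\[
\Loss(x;h,f)=\max_{x'\in\Delta_h(x)}\mathbb I[h(x')\ne f(x')],
\qquad
\Loss_\cD(h,f)=\E_{x\sim\cD}\,\Loss(x;h,f).
\]
Let $M(\cH,\Delta;\eps,\delta)$ be the least $m$ for which some learner has the following guarantee. For every $f^*\in\cH$ and every $\cD$, given $m$ independent examples from $\cD$ labeled by $f^*$, it outputs a classifier $h$ with $\Loss_\cD(h,f^*)\le\eps$ with probability at least $1-\delta$. The learner knows $\cH$ and $\Delta$, and may be randomized and improper. We make the customary assumption that the classifiers and events that occur are measurable. This is automatic for countably supported $\cD$ on any $\X$, and our lower bounds use only finitely supported distributions.

The points that matter to an agent $x$ are
\[
R_f(x)=\begin{cases}\{x\}&\text{if }f(x)=1,\\ \{x\}\cup(\Delta(x)\setminus f)&\text{if }f(x)=0.\end{cases}
\]
Directly from the definition of the loss,
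\begin{equation}\label{eq:dom}
\Loss(x;h,f)\le\mathbb I[h\ne f\text{ somewhere on }R_f(x)],\qquad\text{with equality if }f(x)=0.
\end{equation}

For a class $\cG$, let $\cG^{\cap t}$ be the class of intersections of at most $t$ members of $\cG$, and $\cG^\cap$ the class of all intersections. Both include the empty intersection $\X$. For $A\subseteq\X$, let $\cH_A=\{h\in\cH:h\cap A=\emptyset\}$. We write $\cH_x$ for $\cH_{\{x\}}$ and $\cH_A^{\cap t}$ for $(\cH_A)^{\cap t}$.

\begin{definition}[Stars and width]
A finite set $Z$ is a \emph{star} of $\cG$ if for every $z\in Z$ some $g\in\cG$ has $g\cap Z=Z\setminus\{z\}$. Let $\st(\cG,E)$ be the supremum of the sizes of stars contained in $E$, and let $\st(\cG)=\st(\cG,\X)$. The \emph{width} of $\Delta$ and the \emph{anchored star number} of $\cH$ are
\[
w(\cH,\Delta)=\sup_{x\in\X}\st(\cH_x,\Delta(x)),\qquad \alpha(\cH)=\sup_{x\in\X}\st(\cH_x).
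\]
\end{definition}

Thus the width is at most $\sup_x|\Delta(x)|$, and it is also at most $\alpha(\cH)$. Subsets of stars are stars, so $\st(\cG,E\cup E')\le\st(\cG,E)+\st(\cG,E')$.

\begin{definition}[Anchored dimension]
For integers $k,t\ge1$,
\[
\AD_{k,t}(\cH)=\sup_{A\subseteq\X\text{ finite}}\ \min\bigl\{k|A|,\ \VC(\cH_A^{\cap t})\bigr\}.
\]
\end{definition}

This quantity is nondecreasing in $k$ and $t$. We will need the following elementary facts. Part (a) is essentially the observation of \cite{Han} mentioned above.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A finite set is shattered by $\cG^\cap$ if and only if it is a star of $\cG$. A star with at most $t$ points is shattered by $\cG^{\cap t}$. Hence $\min\{t,\st(\cG)\}\le\VC(\cG^{\cap t})\le\st(\cG)$.
\item[(b)] $\VC(\cH)\le2\AD_{k,t}(\cH)+1$.
\item[(c)] $\AD_{k,t}(\cH)\le\alpha(\cH)$, with equality if $k,t\ge\alpha(\cH)$.
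\item[(d)] For every integer $c\ge1$ there is a constant $C_c$, depending only on $c$, such that $\AD_{k,ct}(\cH)\le C_c\,\AD_{k,t}(\cH)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Tight Sample Complexity for Every Concept Class}\label{sec:main}

Write
\[
M_k(\cH;\eps,\delta)=\sup\{M(\cH,\Delta;\eps,\delta):w(\cH,\Delta)\le k\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cH$ be any concept class with $|\cH|\ge3$, let $k\ge1$ be an integer, and let $0<\eps\le1/200$ and $0<\delta\le1/16$. Then
\[
M_k(\cH;\eps,\delta)=\Theta\!\left(\frac{\AD_{k,\lceil k/\eps\rceil}(\cH)+\log(1/\delta)}{\eps}\right).
\]
The implied constants are absolute, and one side is infinite exactly when the other is. The lower bound remains valid if the supremum is restricted to improvement functions with $|\Delta(x)|\le k$ for all $x$.
\end{theorem}

For the upper bound, we first find a mixture of $t$-fold intersections that protects most agents in the sample against every consistent target. We then turn such mixtures into one deterministic classifier that generalizes. The lower bound is proved in Section~\ref{sec:lower}.

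\subsection{Protecting the Sample Against All Consistent Targets}

The learner cannot compute its own empirical loss, since it does not see the labels of the points in $\Delta(x_j)$. It therefore has to control this loss for all consistent targets at once.

A \emph{fractional classifier} is a function $p:\X\to[0,1]$. Let $\cconv(\cG)$ be the closure of the convex hull of $\cG$ in $[0,1]^\X$ with the product topology. This set is compact. On any finite set of points, each of its members is a convex combination of the finitely many labelings given by $\cG$.

\begin{lemma}\label{lem:lottery}
Suppose $w(\cH,\Delta)\le k$, and let $t\ge1$. Let $T$ be a labeled sample with points $x_1,\dots,x_r$, and let $V\subseteq\cH$ be a nonempty set of concepts consistent with $T$. There is $p\in\cconv(V^{\cap t})$ such that, for every $f\in V$ and all $z_1\in R_f(x_1),\dots,z_r\in R_f(x_r)$,
\[
\sum_{j=1}^r|p(z_j)-f(z_j)|\le\frac{kr}{t+1}.
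\]
\end{lemma}

\begin{proof}
Call a tuple $c=(f,z_1,\dots,z_r)$ as in the statement a \emph{challenge}, and denote the sum by $L(p,c)$. Since $f$ is binary, $L(\cdot,c)$ is affine and continuous on $[0,1]^\X$. By compactness it suffices to satisfy any finite set of challenges. Such a set involves finitely many points, so $L$ defines a finite zero-sum game between the labelings of these points by $V^{\cap t}$ and the challenges. By the minimax theorem it suffices to show that, for each distribution $\mu$ on the challenges, some $g\in V^{\cap t}$ has $\E_{c\sim\mu}L(g,c)\le kr/(t+1)$.

Draw $c_0,\dots,c_t$ independently from $\mu$. Let $f_0,\dots,f_t$ be their concepts, let $z_1,\dots,z_r$ be the points of $c_0$, and put $g=f_1\cap\dots\cap f_t$. Fix $j$. Both $g$ and $f_0$ are consistent with $T$. Hence $g(z_j)\ne f_0(z_j)$ is possible only if $x_j$ is negative and $z_j$ is a point of $\Delta(x_j)$ that lies in all of $f_1,\dots,f_t$ but not in $f_0$.

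Suppose $x_j$ is negative. Call $i\in\{0,\dots,t\}$ \emph{isolated} if some point of $\Delta(x_j)$ lies outside $f_i$ and inside $f_{i'}$ for every $i'\ne i$. Choose one such point for each isolated index. These points are distinct, and they form a star of $\cH_{x_j}$ in $\Delta(x_j)$. So at most $k$ indices are isolated. By symmetry, $0$ is isolated with probability at most $k/(t+1)$.

Summing over $j$ gives $\E L(g,c_0)\le kr/(t+1)$. Since $g$ is independent of $c_0$, some value of $g$ has the required property.
\end{proof}

\subsection{From the Sample to the Population}

A \emph{base rule} assigns a fractional classifier $p_T$ to every finite multiset $T$ of labeled examples, including the empty one. For a sample $S$ of size $r$ and $I\subseteq[r]$, let $S_I$ be the subsample indexed by $I$, and define
\[
h_S(z)=\mathbb I\Bigl[2^{-r}\sum_{I\subseteq[r]}p_{S_I}(z)>\tfrac12\Bigr].
\]
Given $2n$ examples, the \emph{vote} of the base rule is the pointwise majority of the $n$ classifiers $h_S$, where $S$ ranges over the prefixes of lengths $n,\dots,2n-1$. Ties are labeled $0$.

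\begin{lemma}\label{lem:vote}
Fix a target $f$, a distribution $\cD$, and nonempty sets $R(x)\subseteq\X$ for $x\in\X$. Let $\VC(\cG)\le v$ with $v\ge1$, and let $\eta\ge0$. Suppose that for every sample $T$ labeled by $f$, with points $x_1,\dots,x_r$, the base rule satisfies $p_T\in\cconv(\cG)$ and
\begin{equation}\label{eq:fit}
\sum_{j=1}^r|p_T(z_j)-f(z_j)|\le\eta r\qquad\text{for all }z_1\in R(x_1),\dots,z_r\in R(x_r).
\end{equation}
Then with probability at least $1-\delta$ over $2n$ independent examples, the vote $\hat h$ satisfies
\[
\Pp_{x\sim\cD}\bigl[\hat h\ne f\text{ somewhere on }R(x)\bigr]\le32\eta+\frac{8192\,v+8\ln(1/\delta)}{n}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vote}.
\end{proof}

The sets $R(x)$ appear only in the analysis, so they may depend on the target. Their sizes do not enter the bound.

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
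Fix $\Delta$ of width at most $k$, and assume that the dimension in the theorem is finite. Put $t=128\lceil k/\eps\rceil$ and $\kappa=\AD_{k,t}(\cH)$. By Lemma~\ref{lem:basic}(d), it suffices to learn from $3n$ examples, where $n=\lceil C(\kappa+\ln(2/\delta))/\eps\rceil$ for a large absolute constant $C$.

Let $A$ be the set of negative points among the first $n$ examples, so that $f^*\in\cH_A$. For a sample $T$, let $V_T$ be the set of members of $\cH_A$ consistent with $T$. The learner chooses a base rule according to the size of $A$, and outputs its vote $\hat h$ on the other $2n$ examples. In both cases we apply Lemma~\ref{lem:vote} conditionally on the first $n$ examples, with failure probability $\delta/2$.

\medskip\noindent\emph{Case 1: $k|A|>\kappa$.}
The definition of $\kappa$ forces $\VC(\cH_A^{\cap t})\le\kappa$. Let $p_T$ be given by Lemma~\ref{lem:lottery} with $V=V_T$. This choice does not use the target. Since $f^*\in V_T$, condition \eqref{eq:fit} holds with $R=R_{f^*}$ and $\eta=k/(t+1)\le\eps/128$. Lemma~\ref{lem:vote} with $v=\kappa+1$, together with \eqref{eq:dom}, gives $\Loss_\cD(\hat h,f^*)\le\eps$ when $C$ is large.

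\medskip\noindent\emph{Case 2: $k|A|\le\kappa$.}
Let $U=\bigcup_{a\in A}\Delta(a)$. Since $\cH_A\subseteq\cH_a$ for $a\in A$,
\[
\st(\cH_A,U)\le\sum_{a\in A}\st(\cH_a,\Delta(a))\le k|A|\le\kappa.
\]
Let $p_T$ agree with $\bigcap V_T$ on $U$, and with one arbitrarily chosen member of $V_T$ outside $U$. Then $p_T$ belongs to
\[
\cG=\{(g\cap U)\cup(g'\setminus U):g\in(\cH_A)^\cap,\ g'\in\cH\}.
\]
If $\cG$ shatters a finite set $Z$, then $Z\cap U$ is a star of $\cH_A$ and $Z\setminus U$ is shattered by $\cH$. By Lemma~\ref{lem:basic}(a,b), $\VC(\cG)\le3\kappa+1$.

Put $R(x)=R_{f^*}(x)$ for $x\in A$, and $R(x)=\{x\}$ otherwise. The classifier $p_T$ is consistent with $T$ and has no false positive in $U$, so \eqref{eq:fit} holds with $\eta=0$. The sets $R(x)$ and $R_{f^*}(x)$ can differ only for negative points outside $A$. Lemma~\ref{lem:vote} and \eqref{eq:dom} therefore give
\[
\Loss_\cD(\hat h,f^*)\le\eps/2+\mu,\qquad\text{where }\mu=\Pp_{x\sim\cD}[f^*(x)=0,\ x\notin A].
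\]

It remains to bound $\mu$, which we do without conditioning on the case. For any adapted sequence $\xi_i\in\{0,1\}$ with conditional means $\mu_i$ given the past,
\begin{equation}\label{eq:mart}
\E\exp\Bigl(\sum_i(\mu_i/2-\xi_i)\Bigr)\le1,
\end{equation}
because the conditional mean of $e^{-\xi_i}$ is $1-(1-e^{-1})\mu_i\le e^{-\mu_i/2}$. For $i\le n$, let $\xi_i$ indicate that the $i$th example is negative and has not appeared earlier. Then $\sum_i\xi_i=|A|$ and every $\mu_i\ge\mu$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\mu\le\frac{2(|A|+\ln(2/\delta))}{n}.
\]
In Case 2 we have $|A|\le\kappa$, so the right side is at most $\eps/2$. The total failure probability is at most $\delta$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

We place the positive agents on a random half of a shattered set. With few examples, the learner has to accept most of the other half as well. That half is covered by the negative regions of $t$ concepts which the data cannot distinguish. Under one of these concepts, too many anchors can reach a false positive.

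\begin{lemma}\label{lem:lower}
Let $\eps\le1/200$, $\delta\le1/16$ and $t=\lfloor k/(48\eps)\rfloor$. Let $N\ge2$ be even, let $|A|=\lceil N/k\rceil$, and let $Z$ be a set of $N$ points shattered by $\cH_A^{\cap t}$. Then $A\cap Z=\emptyset$, and there is a partition $(Z_a)_{a\in A}$ of $Z$ into blocks of size at most $k$ with the following property. If $\Delta(a)=Z_a$ for $a\in A$ and $\Delta(x)=\emptyset$ otherwise, then every learner needs at least $N/(64\eps)$ examples. This holds even for targets in $\cH_A$ and distributions supported on $A\cup Z$.
\end{lemma}

\begin{proof}
If $z\in A\cap Z$, then the only member of $\cH_A^{\cap t}$ containing $z$ is $\X$, so no member meets $Z$ in $\{z\}$. Hence $A\cap Z=\emptyset$. Note also that $t\ge4k$.

Suppose that for every such partition some learner succeeds with $m$ examples. There are finitely many partitions and extra examples can be ignored, so it suffices to prove $m\ge N/(64\eps)$.

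Fix block sizes that are at most $k$ and sum to $N$, and choose a partition with these sizes uniformly at random. Two given points share a block with probability at most $\min\{1,\frac{k-1}{N-1}\}\le k/N$. Independently, choose $Y\subseteq Z$ uniformly among the sets of size $N/2$, and let $B=Z\setminus Y$. The distribution $\cD_Y$ spreads mass $8\eps$ uniformly on $Y$ and mass $1-8\eps$ uniformly on $A$.

Some intersection of at most $t$ members of $\cH_A$ meets $Z$ exactly in $Y$. Assign each point of $B$ to one of these members that excludes it, and cut the resulting groups into as few pieces of size at most $b=\lceil N/t\rceil$ as possible. This gives a partition $B=C_1\cup\dots\cup C_L$ and concepts $f_1,\dots,f_L\in\cH_A$ with
\[
L\le t+\frac{N}{2b}\le\frac{3t}{2},\qquad |C_i|\le b,\qquad Y\subseteq f_i,\qquad f_i\cap C_i=\emptyset.
\]
We make these choices as a function of $Y$ alone.

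All the $f_i$ agree on the support of $\cD_Y$. So we can draw one labeled sample and run the learner for the chosen partition once, obtaining $h$. Given the partition and $Y$, for each $i$ we have $\Loss_{\cD_Y}(h,f_i)\le\eps$ with probability at least $1-\delta$.

Call a point of $B$ \emph{rejected} if it lies outside $h$. Call it \emph{crowded} if another point lies in both its piece and its block. Call it \emph{exposed} if it is neither rejected nor crowded. We bound the expected number of points of each kind.

\medskip\noindent\emph{Rejected points.}
Agents in $Y$ cannot move. Thus $\Loss_{\cD_Y}(h,f_1)\le\eps$ implies $|Y\setminus h|\le|Y|/8$, and $\E|Y\setminus h|\le(\frac18+\delta)\frac N2$.

Let $K$ be the set of points of $Z$ in the sample, so that $\E|K|\le8\eps m$. Condition on the partition, the sample and the learner's random choices. Then $h$ is fixed, and $Y$ is uniform among the sets of size $N/2$ that contain $K$. The conditional value of $\Pp[z\in B]-\Pp[z\in Y]$ is $|K|/(N-|K|)$ for $z\in Z\setminus K$, and is negative for $z\in K$. Summing over $z\in Z\setminus h$ and taking expectations gives
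\[
\E|B\setminus h|\le\E|Y\setminus h|+\E|K|\le\Bigl(\frac18+\delta\Bigr)\frac N2+8\eps m.
\]

\noindent\emph{Crowded points.}
The blocks are independent of the pieces. So each point of $B$ is crowded with probability at most $(b-1)k/N\le k/t\le1/4$, and the expected number is at most $\frac14\cdot\frac N2$.

\medskip\noindent\emph{Exposed points.}
The exposed points of $C_i$ lie in different blocks, and they are false positives when the target is $f_i$. By \eqref{eq:dom}, the anchor of each of these blocks has loss $1$ under $f_i$. If $\Loss_{\cD_Y}(h,f_i)\le\eps$, then the number of such anchors is at most
\[
\lfloor2\eps|A|\rfloor\le4\eps N/k.
\]
For the last inequality, the left side is $0$ when $|A|=1$, and otherwise $N>k$ and $|A|\le2N/k$. Given the partition and $Y$, the expected number of exposed points in $C_i$ is therefore at most $4\eps N/k+\delta|C_i|$. The sum over $i$ is at most
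\[
\frac{6t\eps N}{k}+\frac{\delta N}2\le\Bigl(\frac14+\delta\Bigr)\frac N2.
\]

The three kinds cover $B$. Hence $\frac N2\le(\frac58+2\delta)\frac N2+8\eps m\le\frac34\cdot\frac N2+8\eps m$, which gives $m\ge N/(64\eps)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $t=\lfloor k/(48\eps)\rfloor$, and let $N$ be even with $2\le N\le\AD_{k,t}(\cH)$. Some finite $A$ has $k|A|\ge N$ and $\VC(\cH_A^{\cap t})\ge N$. Shrinking $A$ only enlarges $\cH_A$, so we may take $|A|=\lceil N/k\rceil$. Lemma~\ref{lem:lower} gives
\[
M_k(\cH;\eps,\delta)\ge\frac{\AD_{k,t}(\cH)-1}{64\eps},
\]
including when the right side is infinite. Since $\lceil k/\eps\rceil\le48(t+1)\le60t$, Lemma~\ref{lem:basic}(d) gives $\AD_{k,t}(\cH)\ge\AD_{k,\lceil k/\eps\rceil}(\cH)/C_{60}$.

The confidence term comes from the classical two-point argument \cite{BEHW}. Take $\Delta\equiv\emptyset$. Since $|\cH|\ge3$, two concepts agree at some point $x$ and differ at some point $x'$. Put mass $2\eps$ on $x'$ and the rest on $x$. A sample of size $m$ misses $x'$ with probability at least $e^{-4\eps m}$. On that event, for one of the two targets, the learner errs at $x'$ with probability at least $1/2$. Hence $M_k(\cH;\eps,\delta)\ge\ln(1/(2\delta))/(4\eps)$. Averaging the two lower bounds proves the theorem.
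\end{proof}

\section{Learning with Arbitrary Improvement Sets}\label{sec:all}

We now return to the setting of \cite[Theorem 4.7]{ABN}, in which nothing is assumed about $\Delta$.

\subsection{An Exact Characterization}

Following \cite{ABN}, let $\POS_\cH(S)$ be the intersection of all concepts consistent with a sample $S$. The \emph{anchored closure rule} outputs $\POS_\cH(S)$ if $S$ contains a negative example, and outputs $\X$ otherwise. It is the improper counterpart of the rule in \cite{SS}.

\begin{theorem}\label{thm:all}
Let $|\cH|\ge3$, $0<\eps\le1/200$ and $0<\delta\le1/16$.
\begin{enumerate}
\item[(a)] If $\alpha(\cH)<\infty$, then
\[
\sup_\Delta M(\cH,\Delta;\eps,\delta)=\Theta\!\left(\frac{\alpha(\cH)+\log(1/\delta)}{\eps}\right)
\]
with absolute constants. The anchored closure rule attains this bound for all $\Delta$ simultaneously.
\item[(b)] If $\alpha(\cH)=\infty$, then $M(\cH,\Delta;\eps,\delta)=\infty$ for a single improvement function $\Delta$.
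\end{enumerate}
Thus $\cH$ is learnable, distribution-free, under every improvement function if and only if $\alpha(\cH)<\infty$.
\end{theorem}

\begin{proof}
(a) Every $\Delta$ has width at most $k=\max\{1,\alpha(\cH)\}$. For this $k$, the formula follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(c).

To analyze the rule, split a sample $S$ of size $4n$ into two halves, where $n$ is a large constant multiple of $(\alpha(\cH)+\log(1/\delta))/\eps$. Condition on one half, and suppose it contains a negative point $a$. On the other half, consider the base rule that intersects all members of $\cH_a$ consistent with $T$. Lemma~\ref{lem:vote} applies with $\cG=(\cH_a)^\cap$, $v=\alpha(\cH)+1$, $R(x)=\{x\}$ and $\eta=0$. So the vote $\hat h$ has $\cD(f^*\setminus\hat h)\le\eps$ with probability at least $1-\delta/3$. Each classifier used in the vote is contained in $\POS_\cH(S)$, and hence $\hat h\subseteq\POS_\cH(S)\subseteq f^*$. By \eqref{eq:dom}, $\POS_\cH(S)$ then has loss at most $\eps$ under every $\Delta$.

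If neither half contains a negative point, the output $\X$ has loss $\cD(\X\setminus f^*)$. If this mass exceeds $\eps$, then that event has probability at most $e^{-4n\eps}\le\delta/3$. A union bound over the two halves and this event finishes the proof.

(b) Lemma~\ref{lem:lower} applies with $k=N$ and $A=\{a\}$ to every star $Z$ of $\cH_a$ of even size $N\ge2$. Indeed $t\ge N$, so $Z$ is shattered by $\cH_a^{\cap t}$. In this case the partition has the single block $Z$.

Suppose first that $\st(\cH_a)=\infty$ for some $a$. Let $\Delta(a)=\X$ and $\Delta(x)=\emptyset$ otherwise. By \eqref{eq:dom}, enlarging $\Delta(a)$ from $Z$ to $\X$ cannot decrease the loss for a target in $\cH_a$. So $M(\cH,\Delta;\eps,\delta)\ge N/(64\eps)$ for every even $N$.

Otherwise the numbers $\st(\cH_x)$ are finite but unbounded. For $N=2,4,\dots$, let $F$ be the finite set of points chosen so far. Choose $a_N\notin F$ with $\st(\cH_{a_N})\ge N+|F|$, and then a star $Z_N$ of $\cH_{a_N}$ of size $N$ that avoids $F$. The sets $\{a_N\}\cup Z_N$ are pairwise disjoint. Let $\Delta(a_N)=Z_N$ for all $N$, and $\Delta(x)=\emptyset$ elsewhere. On $\{a_N\}\cup Z_N$ this is the improvement function of Lemma~\ref{lem:lower}, so the same lower bound holds for every even $N$.
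\end{proof}

If $\cH$ is intersection-closed and $Z$ is a star, then the smallest concept containing $Y\subseteq Z$ meets $Z$ exactly in $Y$. So $\cH$ shatters its stars, and $\alpha(\cH)\le\VC(\cH)$. Theorem~\ref{thm:all}(a) therefore contains the bound of \cite[Theorem 4.7]{ABN}.

\subsection{Separation from Proper Learning}\label{sec:sep}

A class is \emph{nearly minimally consistent} \cite{SS} if every finite realizable sample with a negative example has a least consistent concept, meaning one that is contained in all the others. Sharma and Sun show that this property, together with finite VC dimension, characterizes proper learnability under all improvement functions. At the start of their Section~4 they also assert, informally, that improper learnability under all improvement functions implies proper learnability. The next example shows that this assertion fails. It does not affect their characterization. The example also shows that Theorem~\ref{thm:all} cannot be obtained by applying the earlier results to a larger class.

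\begin{example}[Dominoes]\label{ex:domino}
Let $\X=\mathbb Z^2$, and let $\cH$ consist of the sets $\X\setminus\{u,v\}$ with $u,v$ adjacent in the grid. Each $\cH_x$ has four members, and the four neighbors of $x$ form a star. So $\alpha(\cH)=4$, and $O(\log(1/\delta)/\eps)$ examples suffice under every $\Delta$. On the other hand, let $\cD$ be concentrated on one negative point $x$ with $\Delta(x)=\X$. A proper learner has loss $1$ unless it guesses which of the four members of $\cH_x$ is the target.

Moreover, every nearly minimally consistent class $\cH'\supseteq\cH$ has infinite VC dimension. We claim that for every finite connected $K$ with $|K|\ge2$, and every finite $Y$ disjoint from $K$, some member of $\cH'$ is negative on $K$ and positive on $Y$. This is clear for $|K|=2$. For larger $K$, let $v$ be a leaf of a spanning tree of $K$, with neighbor $u$ in the tree. Consider the sample that labels $u$ negative and $Y$ positive. It is consistent with the concept obtained inductively for $K\setminus\{v\}$, and also with $\X\setminus\{u,v\}$. The least consistent concept is contained in both, which proves the claim. Now let $K$ be the row $\{(i,0):0\le i\le N\}$ together with any subset of $\{(i,1):1\le i\le N\}$, and let $Y$ be the rest of the second row. This shows that $\cH'$ shatters $N$ points for every $N$.
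\end{example}

\section{The Possible Rates}\label{sec:rates}

\subsection{A Classification of All Concept Classes}

Let $\alpha_q(\cH)=\sup_{|A|=q}\st(\cH_A)$, with value $0$ if $|\X|<q$. This is nonincreasing in $q$, and $\alpha_1=\alpha$. The rate of a class depends on whether and when this sequence becomes finite.

\begin{theorem}\label{thm:regimes}
Let $|\cH|\ge3$ and $d=\VC(\cH)$, and write $M_k=M_k(\cH;\eps,1/16)$. Exactly one of the following cases occurs. The bounds hold for all $k\ge1$ and $\eps\le1/200$.
\begin{enumerate}
\item[(i)] $\alpha_1<\infty$. Then $M_k=\Theta(1/\eps)$.
\item[(ii)] $\alpha_1=\infty$ and $\alpha_q<\infty$ for some $q$. Then $M_k=\Theta(k/\eps)$.
\item[(iii)] $\alpha_q=\infty$ for all $q$, and $d<\infty$. Then $M_k=\Omega(k/\eps^2)$ and $M_k=O(dk\log(k/\eps)/\eps^2)$.
\item[(iv)] $d=\infty$. Then $M_k=\infty$.
\end{enumerate}
The constants depend only on $\cH$ in (i) and (ii), and are absolute in (iii).
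\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $\kappa=\AD_{k,t}(\cH)$ for $t=\lceil k/\eps\rceil$. Lemma~\ref{lem:basic}(a) gives, for every $q\ge1$,
\[
\min\{kq,\,t,\,\alpha_q\}\le\kappa\le\max\{k(q-1),\,\alpha_q\}.
\]
For the right inequality, treat $|A|<q$ and $|A|\ge q$ separately. In case (i) we get $\kappa\le\alpha_1$. In case (ii) we get $k\le\kappa\le kq+\alpha_q$. In both cases $d<\infty$ by Lemma~\ref{lem:basic}(b), so the four cases are disjoint. In case (iii), taking $q=t$ gives $\kappa\ge t$. Also $\kappa\le\VC(\cH^{\cap t})=O(dt\log t)$ by the bound of Blumer et al.~\cite{BEHW} on $t$-fold intersections. Case (iv) follows from Lemma~\ref{lem:basic}(b).
\end{proof}

Example~\ref{ex:domino} is in case (i). The complements of sets of at most two points in an infinite domain are in case (ii), since $\st(\cH_x)=\infty$ while two anchors determine the concept. The geometric classes below attain both ends of case (iii).

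\subsection{Geometric Concepts}

\begin{example}[Unions of two intervals]
The sets $[a,b)\cup(c,d]$ in $[0,1]$ were used in \cite{ABN} to show that finite VC dimension is not sufficient. Take any finite set of anchors in $[0,\frac12)$. The concepts $[\frac12,z)\cup(z,1]$ show that every finite subset of $(\frac12,1)$ is a star, so the class is in case (iii). An intersection of $t$ concepts is a union of at most $t+1$ intervals, so $\VC(\cH^{\cap t})\le2t+2$. Hence $M_k(\cH;\eps,\delta)=\Theta(k/\eps^2+\log(1/\delta)/\eps)$.
\end{example}

\begin{theorem}[Halfspaces]\label{thm:half}
Let $\cH$ be the class of affine halfspaces in $\R^d$, $d\ge5$. For $k,\eps,\delta$ as in Theorem~\ref{thm:main}, and with absolute constants,
\[
M_k(\cH;\eps,\delta)=\Theta\!\left(\frac{dk\log(k/\eps)}{\eps^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
The same upper bound holds whenever each $\Delta(x)$ is contained in a union of $k$ lines.
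\end{theorem}

\begin{proof}
Let $t=\lceil k/\eps\rceil$. As above, $\AD_{k,t}(\cH)=O(dt\log t)$. Csik\'os, Kupavskii and Mustafa \cite[Theorem 1]{CKM} proved that for $d'\ge4$, the $t$-fold intersections of halfspaces in $\R^{d'}$ shatter a set of $\Omega(d't\log t)$ points. Place such a set $Z$ in $\R^{d-1}\times\{0\}$, and let $A$ be any $|Z|$ points with last coordinate $-1$. A halfspace $\{y:\langle u,y\rangle\ge b\}$ of $\R^{d-1}$ extends to $\{(y,s):\langle u,y\rangle+\lambda s\ge b\}$, which misses $A$ for large $\lambda$. So $\cH_A^{\cap t}$ shatters $Z$, and $\AD_{k,t}(\cH)=\Omega(dt\log t)$. Theorem~\ref{thm:main} gives the formula.

Halfspaces are convex, so no star contains three collinear points. If each $\Delta(x)$ is contained in $k$ lines, the width is therefore at most $2k$.
\end{proof}

For instance, suppose each agent may change any one of its $d$ features, by an amount that may be unbounded. The improvement sets are infinite, yet halfspaces are learnable from $O(d^2\log(d/\eps)/\eps^2+\log(1/\delta)/\eps)$ examples, with no margin assumption.

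\section{Discussion}

We have determined the sample complexity of learning with improvements, up to absolute constants, for every concept class and every bound on the width. With no restriction on the improvement sets, the anchored star number replaces both the intersection-closed hypothesis and the VC dimension in the theorem of \cite{ABN}.

Our upper bound applies to each individual improvement function, while the lower bound is for the worst one of a given width. A particular pair $(\cH,\Delta)$ can be much easier, as the zero-error results of \cite{ABN} show, and we do not characterize individual pairs. The learner of Section~\ref{sec:main} is also purely information-theoretic, since it uses compactness and averages over all subsamples. It would be interesting to attain the same rates efficiently with a natural optimization oracle for $\cH$.

\begin{thebibliography}{99}

\bibitem{ACSZ} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

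\bibitem{AB} S.~Ashkezari and S.~Ben-David. Online learning with improving agents: multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.

\bibitem{ABN} I.~Attias, A.~Blum, K.~Naggita, D.~Saless, D.~Sharma and M.~Walter. PAC learning with improvements. arXiv:2503.03184, 2025.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.

\bibitem{CJMW} Y.~Cheng, Z.~Jiang, K.~Munagala and K.~Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

\bibitem{CKM} M.~Csik\'os, A.~Kupavskii and N.~Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

\bibitem{GKKM} S.~Goldwasser, A.~T.~Kalai, Y.~T.~Kalai and O.~Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. In \emph{NeurIPS}, 2020.

\bibitem{Han} S.~Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. In \emph{COLT}, 2024.

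\bibitem{HS} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{Jia} Y.~Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.

\bibitem{Kiv} J.~Kivinen. Learning reliably and with one-sided error. \emph{Mathematical Systems Theory}, 28, 1995.

\bibitem{Mon} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem{Nat} B.~K.~Natarajan. On learning Boolean functions. In \emph{STOC}, 1987.

\bibitem{SS} D.~Sharma and A.~Sun. Conservative classifiers do consistently well with improving agents: characterizing statistical and online learning. arXiv:2506.05252, 2025.

\end{thebibliography}

\appendix

\section{Missing Proofs from Sections~\ref{sec:setting} and~\ref{sec:main}}

We use two standard facts. By Sauer's lemma, a class of VC dimension at most $v$, where $v\ge1$, gives at most $(eu/v)^v$ labelings of any sequence of $u\ge v$ points. By Massart's lemma, for a nonempty $W\subseteq\{0,1\}^u$ and independent uniform signs $\sigma_1,\dots,\sigma_u$, we have $\E\max_{y\in W}\langle\sigma,y\rangle\le\sqrt{2u\ln|W|}$.

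\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
(a) Let $Z$ be a star and $Y\subseteq Z$. For each $z\in Z\setminus Y$ take a member of $\cG$ that meets $Z$ in $Z\setminus\{z\}$. The intersection of these at most $|Z|$ members meets $Z$ in $Y$. Conversely, if an intersection meets $Z$ in $Z\setminus\{z\}$, then one of the intersected members does too.

(b) Suppose $\cH$ shatters $2N$ points, and split them into sets $A$ and $Z$ of size $N$. Then $\cH_A$ shatters $Z$ and $k|A|\ge N$. So $\AD_{k,t}(\cH)\ge N$.

(c) The empty set contributes $0$ to the supremum. If $a\in A$, then $\VC(\cH_A^{\cap t})\le\st(\cH_a)\le\alpha(\cH)$ by (a). If $k,t\ge\alpha(\cH)$, take $A=\{x\}$ with $\st(\cH_x)=\alpha(\cH)$ and use (a) again.

(d) Fix $A$ and let $v=\VC(\cH_A^{\cap t})$. It suffices to show $\VC(\cH_A^{\cap ct})\le C_cv$ for some $C_c\ge1$, and we may assume $v<\infty$. If $v=0$, both classes equal $\{\X\}$. Otherwise suppose that $\cH_A^{\cap ct}$ shatters $N\ge v$ points. Each of its members is an intersection of $c$ members of $\cH_A^{\cap t}$, so Sauer's lemma gives $2^N\le(eN/v)^{cv}$. Thus $N/v\le c\log_2(eN/v)$, which bounds $N/v$ in terms of $c$.
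\end{proof}

\subsection{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

\begin{proof}
Write $\ell(x;h)=\mathbb I[h\ne f\text{ somewhere on }R(x)]$.

\medskip\noindent\emph{Step 1: leave-one-out mistakes} (after \cite{Mon,HS}).
Fix a sample $S$ labeled by $f$, with points $x_1,\dots,x_r$. Let $S_{-j}$ omit the $j$th example, and let $J=\{j:\ell(x_j;h_{S_{-j}})=1\}$. We claim that
\begin{equation}\label{eq:loo}
|J|\le1024v+4\eta r.
\end{equation}
Put $u=|J|$, and assume $u\ge1024v$. For each $j\in J$ fix a point $z_j\in R(x_j)$ at which $h_{S_{-j}}$ differs from $f$. For $I\subseteq[r]$ let $e_I(j)=|p_{S_I}(z_j)-f(z_j)|$. Choose $I$ uniformly at random, and let $\sigma_j=1$ if $j\notin I$ and $\sigma_j=-1$ otherwise. These signs are independent and uniform, and the points $z_j$ do not depend on them.

Given $j\notin I$, the sample $S_I$ is a uniform subsample of $S_{-j}$. Since $h_{S_{-j}}$ errs at $z_j$, we get $\E[e_I(j)\mid j\notin I]\ge1/2$. On the other hand, \eqref{eq:fit} for $T=S_I$ gives $\sum_{j\in J\cap I}e_I(j)\le\eta|I|$, where the points for the indices in $I\setminus J$ are chosen arbitrarily. Therefore
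\[
\E\sum_{j\in J}\sigma_je_I(j)\ge\frac u4-\frac{\eta r}2.
\]
Let $W=\{(\mathbb I[g(z_j)\ne f(z_j)])_{j\in J}:g\in\cG\}$. Since $p_{S_I}\in\cconv(\cG)$, each vector $e_I$ lies in the convex hull of $W$. By the lemmas of Massart and Sauer,
\[
\E\sum_{j\in J}\sigma_je_I(j)\le\E\max_{y\in W}\langle\sigma,y\rangle\le\sqrt{2uv\ln(eu/v)}\le\frac u8.
\]
The last step uses $2\ln(es)/s\le1/64$ for $s\ge1024$. Comparing the two displays gives $u\le4\eta r$, which proves \eqref{eq:loo}.

\medskip\noindent\emph{Step 2: high probability} (after \cite{ACSZ}).
Let $x_1,\dots,x_{2n}$ be independent draws from $\cD$. For $n<i\le2n$, let $h_i$ be the classifier $h_S$ for the first $i-1$ examples. Put $\ell_i=\ell(x_i;h_i)$ and $\rho_i=\E_{x\sim\cD}\,\ell(x;h_i)$. All sums below range over $n<i\le2n$.

Let $\mathcal F_i$ be generated by the unordered multiset $\{x_1,\dots,x_i\}$ and by $x_{i+1},\dots,x_{2n}$. The classifier $h_S$ does not depend on the order of $S$. So exchangeability and \eqref{eq:loo} give
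\[
\E[\ell_i\mid\mathcal F_i]\le\frac{1024v+4\eta i}{i}\le\beta,\qquad\text{where }\beta=\frac{1024v}{n}+4\eta.
\]
Also $\ell_{i+1},\dots,\ell_{2n}$ are $\mathcal F_i$-measurable. Conditioning on $\mathcal F_{n+1},\mathcal F_{n+2},\dots$ in turn, we obtain
\[
\E\exp\Bigl(\sum_i\ell_i\Bigr)\le(1+(e-1)\beta)^n\le e^{2\beta n}.
\]
In the forward direction, $\rho_i$ is the conditional mean of $\ell_i$ given $x_1,\dots,x_{i-1}$. So \eqref{eq:mart} gives $\E\exp(\sum_i(\rho_i/2-\ell_i))\le1$. By the Cauchy--Schwarz inequality, $\E\exp(\sum_i\rho_i/4)\le e^{\beta n}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_i\rho_i\le4\beta n+4\ln(1/\delta).
\]

Finally, if the majority $\hat h$ errs at some $z\in R(x)$, then at least half of the $h_i$ err at the same point $z$. Hence $\ell(x;\hat h)\le\frac2n\sum_i\ell(x;h_i)$, and
\[
\E_{x\sim\cD}\,\ell(x;\hat h)\le8\beta+\frac{8\ln(1/\delta)}n=32\eta+\frac{8192\,v+8\ln(1/\delta)}{n}.\qedhere
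\]
\end{proof}

\end{document}
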